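# A Short Analysis of the Greedy Algorithm for Concave Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hajiaghayi, Mahdian and Mirrokni proved that a greedy algorithm approximates metric facility location with concave facility costs within a factor of 1.94 in time $O(n^4)$. We give a short, self-contained proof for the same algorithm and running time, with the better factor 1.84. The analysis treats each client separately and replaces the bound on a factor-revealing LP by one identity in a single variable.

## 1 Introduction

In the facility location problem, every client has to be assigned to a facility. We pay the distance from each client to its facility, and we pay for the facilities in use. The metric case has a long history in approximation algorithms; see for example [1, 5–10].

Hajiaghayi, Mahdian and Mirrokni [3] studied the version in which the cost of a facility is a concave function of the number of its clients. Their main result [3, Theorem 2] is that a greedy procedure, Algorithm A, has approximation factor 1.94 and running time $O(n^4)$. The proof derives a factor-revealing LP with a variable for each pair of clients. An appendix then bounds this LP using two families of multipliers, four tuned breakpoints and asymptotic estimates.

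The closest earlier analysis is that of Jain et al. [6, 9], who bound a smaller LP by 1.861 for fixed opening costs. Their proof [6, Lemma 6] passes to a large number of clients, takes multipliers with two breakpoints suggested by experiments, and then redistributes coefficients among the clients. Fernandes et al. [2] lower the bound to 1.816 by computer. The journal version [4] of [3], which we cite from memory, states the factor 1.861 for a greedy algorithm with concave costs. We therefore claim no novelty for the idea of carrying the constraints of [6] over to concave costs.

Better factors are known for other algorithms. The concave problem reduces to the ordinary one [3, Theorem 3], so the factor 1.52 of [10] and its improvements [5, 8] apply to it. That route relies on the longer analyses in those papers and says nothing about Algorithm A. We do not reprove it.

We prove that Algorithm A has factor at most 1.84, without invoking any earlier result. Our contribution is the proof of Lemma 4, which has two steps. First, the metric constraints say that certain intervals meet pairwise. These intervals have a common point, so a single number replaces all the constraints between pairs of clients. Second, we weight the remaining constraints by *time*, whereas [3, 6] weight them by the rank of a client. Each client can then be checked alone, with weights that do not depend on the number of clients. No limit is taken and no LP is solved.

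The tools are familiar. The common point is Helly's theorem on the line, and our choice of it resembles the choice of cluster centers by Chudak and Shmoys [1]. Choosing weights to make a family of bounds equal is also standard; compare [8] and the appendix of [3].

Section 2 defines the problem and Section 3 describes the algorithm. Section 4 proves the approximation factor. Section 5, which the proof does not need, shows that little room for improvement remains.

## 2 The problem

An instance consists of a set $\mathcal F$ of *facilities*, a set $\mathcal D$ of *clients*, metric *connection costs* $c_{ij}$, and a *facility cost function* $f_i:\{0,1,2,\dots\}\to\mathbb R_{\ge0}$ for each $i\in\mathcal F$. Each $f_i$ is *concave*, meaning that $f_i(x+1)-f_i(x)$ is nonincreasing in $x$. We seek an assignment $\psi:\mathcal D\to\mathcal F$ that minimizes
$$\sum_{j\in\mathcal D}c_{\psi(j)j}+\sum_{i\in\mathcal F}f_i(|\psi^{-1}(i)|).$$
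Let $n=\max(|\mathcal F|,|\mathcal D|)$. Running times count arithmetic operations, comparisons and evaluations of the $f_i$.

Each $f_i$ is nondecreasing, since after one negative increment it would eventually become negative. We may also assume that $f_i(0)=0$. Indeed, subtracting $f_i(0)$ from $f_i$ does not affect the algorithm below. It lowers the cost of every solution by the same amount, which can only increase the ratio to the optimum.

## 3 The greedy algorithm

As in [3, 6], we compare the algorithm with the optimum one star at a time.

**Definition 1.** *A star $S$ is a facility $p$ together with a nonempty set $K$ of clients. Its cost is $c_S=f_p(|K|)+\sum_{j\in K}c_{pj}$.*

The algorithm gives each client $j$ a share $\alpha_j$. We will show that the shares cover the cost of its solution, and that the shares in any star $S$ add up to at most $1.84\,c_S$.

The algorithm keeps a time $t$ and a *level* $\ell_i$ for each facility $i$. Put $b_j=t$ while client $j$ is unconnected, and $b_j=c_{\psi(j)j}$ once it is connected. Thus $b_j-c_{ij}$ is what $j$ can offer to facility $i$. For a set $T$ of clients, call the pair $(i,T)$ *tight* if $T$ contains an unconnected client and
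$$\sum_{j\in T}(b_j-c_{ij})=f_i(\ell_i+|T|)-f_i(\ell_i).\tag{1}$$

**Algorithm A** (from [3])
**Input:** metric connection costs $c_{ij}$ and concave functions $f_i$.
**Output:** an assignment $\psi$ and shares $\alpha_j$.

1. Start with $t=0$, all levels zero and all clients unconnected.
2. **While** some client is unconnected, perform the following *round*.
   - Increase $t$, possibly by zero, until some pair is tight. Choose any tight pair $(i,T)$.
   - Set $\alpha_j=t$ for each unconnected $j\in T$.
   - Set $\psi(j)=i$ for each $j\in T$, and add $|T|$ to $\ell_i$.

In [3] the offers are written as $\max(b_j-c_{ij},0)$, and the accounting presupposes that $j$ moves to $i$ only if $b_j\ge c_{ij}$. (Otherwise, with zero facility costs, any client could be sent anywhere at time 0.) By (3) below, every member of a tight set meets this condition, so the two descriptions define the same algorithm.

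**Lemma 1.** *At every moment, every facility $i$ and every set $U$ of clients satisfy*
$$\sum_{j\in U}(b_j-c_{ij})\le f_i(\ell_i+|U|)-f_i(\ell_i).\tag{2}$$
*Moreover, if $(i,T)$ is tight and $j\in T$, then*
$$b_j-c_{ij}\ge f_i(\ell_i+|T|)-f_i(\ell_i+|T|-1)\ge0.\tag{3}$$

*Proof.* Whenever (2) holds, so does (3): subtract (2) for $U=T\setminus\{j\}$ from (1).

Inequality (2) holds at the start. Increasing $t$ affects only sets that contain an unconnected client, and $t$ stops as soon as one of them reaches equality. It remains to consider the update for a tight pair $(i,T)$. By (3), no $b_j$ increases, so (2) persists at the other facilities. At $i$, the members of $T$ now offer zero. In terms of the old values, the new left side of (2) is therefore
$$\sum_{j\in U\cup T}(b_j-c_{ij})-\sum_{j\in T}(b_j-c_{ij})\le f_i(\ell_i+|U\cup T|)-f_i(\ell_i+|T|).$$
Since $f_i$ is nondecreasing, this is at most the new right side, $f_i(\ell_i+|T|+|U|)-f_i(\ell_i+|T|)$. □

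**Lemma 2.** *Algorithm A returns a solution of cost at most $\sum_j\alpha_j$, and can be implemented in time $O(n^4)$.*

*Proof.* The quantity $\sum_jb_j+\sum_if_i(\ell_i)$ starts at zero, and by (1) the updates do not change it. The passage of time adds a total of $\alpha_j$ to it for each client $j$, so it ends at $\sum_j\alpha_j$. At the end, $b_j$ is the connection cost of $j$, and facility $i$ serves at most $\ell_i$ clients. This proves the cost bound.

Each round connects a new client, so there are at most $n$ rounds. In a round, for each facility $i$, sort the unconnected and the connected clients separately by decreasing $b_j-c_{ij}$, and compute prefix sums. The two orders do not depend on $t$. Among the sets with $u\ge1$ unconnected and $v\ge0$ connected clients, the union of the two corresponding prefixes becomes tight first, at a time found from (1) in $O(1)$ steps. Taking the earliest time over all triples $(i,u,v)$ costs $O(n^3)$ per round. □

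## 4 The approximation factor

Fix a star $S$ with facility $p$ and clients $1,\dots,k$, and write $d_j=c_{pj}$. For $t\ge0$ define
$$g_j(t)=\begin{cases}\max(t,d_j)&\text{if }t\le\alpha_j,\\ d_j&\text{if }t>\alpha_j.\end{cases}$$
We need only two facts about the shares. For fixed opening costs they correspond to Lemmas 2 and 3 of [6].

**Lemma 3.** *For all clients $j,j'$ of $S$ and all $t\ge0$,*
$$\alpha_{j'}\le\alpha_j+d_j+d_{j'},\tag{4}$$
$$\sum_{j=1}^k g_j(t)\le c_S.\tag{5}$$

*Proof.* For (4) we may assume that $\alpha_{j'}>\alpha_j$. Let $i$ be the first facility to which $j$ is connected. By (3) and concavity, $f_i(\ell_i+1)-f_i(\ell_i)\le\alpha_j-c_{ij}$ from then on. Apply (2) to $i$ and $\{j'\}$ at time $\alpha_{j'}$, just before $j'$ is connected. This gives $\alpha_{j'}-c_{ij'}\le\alpha_j-c_{ij}$. The triangle inequality $c_{ij'}\le c_{ij}+d_j+d_{j'}$ now yields (4).

For (5), let $U$ consist of the clients of $S$ with $d_j<t\le\alpha_j$. We have to show that $\sum_{j\in U}(t-d_j)\le f_p(k)$, which is clear if $U$ is empty. Otherwise the algorithm reaches time $t$, and when it first does so, all clients of $U$ are unconnected. Then (2), concavity and monotonicity give
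$$\sum_{j\in U}(t-d_j)\le f_p(\ell_p+|U|)-f_p(\ell_p)\le f_p(|U|)\le f_p(k).\qquad\square$$

**Lemma 4.** *Inequalities (4) and (5) imply $\sum_{j=1}^k\alpha_j\le\gamma c_S$, where $\gamma=1.84$.*

*Proof.* Let $\mu=\min_j(\alpha_j+d_j)$. By (4), $\mu$ lies in every interval $[\alpha_j-d_j,\alpha_j+d_j]$. If $\mu=0$, then $\sum_j\alpha_j\le\sum_jd_j\le c_S$. Otherwise, scale all costs and times so that $\mu=1$. Then
$$d_j\ge|\alpha_j-1|\qquad\text{for every }j.\tag{6}$$
It suffices to find a weight $w(t)\ge0$ of total mass $\gamma$ such that $\int g_jw\ge\alpha_j$ for each $j$. Integrating (5) against $w$ then proves the lemma.

Put $s=\sqrt{\gamma^2-1}$, $t_0=\gamma/(\gamma+1)$ and $t_1=1-\ln(2-s)$. On $[t_0,t_1]$ let $w=-W'$, where
$$W(t)=\begin{cases}\dfrac{s}{\sqrt{2t-1}}-1&\text{if }t_0\le t\le1,\\[2mm] 1-(2-s)e^{t-1}&\text{if }1\le t\le t_1.\end{cases}$$
The function $W$ is continuous and decreasing, with $W(t_0)=\gamma$, $W(1)=s-1$ and $W(t_1)=0$. Hence $w$ is nonnegative and has mass $\gamma$. It is chosen to satisfy the identity
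$$\int_{t_0}^{a}t\,w(t)\,dt+|a-1|\,W(a)=a\qquad(t_0\le a\le t_1).\tag{7}$$
To check (7), note that at $a=t_0$ the left side is $(1-t_0)\gamma=t_0$. Its derivative is $(2a-1)w(a)-W(a)=1$ for $a<1$, and $w(a)+W(a)=1$ for $a>1$.

Now fix a client $j$ and write $a=\alpha_j$. By (6), $g_j(t)\ge|a-1|$ for all $t$. Also $g_j(t)\ge t$ for $t\le a$.

- If $a<t_0$, then $\int g_jw\ge\gamma(1-a)\ge a$.
- If $t_0\le a\le t_1$, use the bound $t$ for $t\le a$ and the bound $|a-1|$ for $t>a$. Then (7) gives $\int g_jw\ge a$.
- If $a>t_1$, use the bound $a-1$ for $t\le1$ and the bound $t$ for $t>1$. The mass of $[t_0,1]$ is $M=\gamma+1-s$. Subtracting (7) at $1$ from (7) at $t_1$ gives $\int_1^{t_1}t\,w(t)\,dt=t_1-1$. Therefore
$$\int g_jw\ \ge\ M(a-1)+t_1-1\ =\ a+(M-1)(a-t_1)+\bigl(M(t_1-1)-1\bigr).$$
Since $1.544<s<1.545$, we have $M>1.29$ and $t_1-1>-\ln0.456>0.78$. As $1.29\cdot0.78>1$, the right side is at least $a$. □

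**Theorem 1.** *For facility location with metric connection costs and concave facility cost functions, Algorithm A has approximation factor at most 1.84, however ties are broken. It can be implemented in time $O(n^4)$.*

*Proof.* An optimal solution partitions the clients into stars whose costs add up to the optimal cost $\mathrm{OPT}$. Applying Lemmas 3 and 4 to each of these stars gives $\sum_j\alpha_j\le1.84\,\mathrm{OPT}$. Lemma 2 completes the proof. □

## 5 Tightness

Our analysis ignores the offers of connected clients, which account for most of the variables in the LP of [3]. An adaptation of the example in [6, Theorem 5] shows that this loses nothing in the worst case.

**Proposition 1.** *Let nonnegative integers $\alpha_j$, $d_j$ and $f$ satisfy (4) and (5) with $c_S=f+\sum_jd_j$. Then there is an instance with optimum at most $c_S$ on which Algorithm A, with suitable tie-breaking, pays $\sum_j\alpha_j$.*

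*Proof.* Join each client $j$ to a facility $p$ by an edge of length $d_j$, and use the shortest-path metric. Let $f_p(x)=f$ for $x\ge1$, so that assigning all clients to $p$ costs $c_S$. At the location of each client $j$, add a facility $q_j$ with cost function $\alpha_jx$.

Consider connecting each $j$ alone to $q_j$ at time $\alpha_j$, when this pair is tight. This is a run of the algorithm provided that no pair is tight while every unconnected client $j'$ has $\alpha_{j'}>t$. Connected clients offer at most zero. By (4), an unconnected client offers less than $\alpha_j$ to $q_j$. By (5), applied at the smallest remaining $\alpha_{j'}$, any nonempty set of unconnected clients offers less than $f$ to $p$. So no pair is tight, and the run costs $\sum_j\alpha_j$. □

Conditions (4) and (5) are equivalent to the constraints of the factor-revealing LP for the first algorithm of [6], and rational solutions can be scaled to integers. Hence the worst-case ratio of Algorithm A, over all instances and tie-breaking rules, is the supremum of the values of that LP. The computation in [2, Lemma 8] places this supremum between 1.814 and 1.816.
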